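# A sharp Weyl law for the number of periodic solutions of a parabolic system with long period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linearly independent time-periodic solutions a scalar parabolic equation on a bounded domain of $\mathbf R^N$, $N\ge2$, can acquire from a real potential bounded by $M$. This is also the number of controls needed to restore periodicity when the potential is known. For large $M$ and sufficiently long periods, we determine this number up to an error depending only on $N$. It is asymptotic to $(1+2/N)^{N/2}$ times the number of eigenvalues of the elliptic part below $M$. For the Laplacian in a plane domain, the order $M$ is reached for every fixed period.

## 1 Introduction

Throughout, $N\ge2$, $\Omega\subset\mathbf R^N$ is a bounded $C^2$ domain, and $Q=\Omega\times(0,T)$. We study
$$
y_t+L_0y+e(x,t)y=f\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T), \tag{1.1}
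$$
where $L_0y=-\operatorname{div}(a(x)\nabla y)+a_0(x)y$. The data are real and satisfy:

(I) the matrix $a$ is symmetric, Lipschitz and uniformly positive definite, and $a_0\in L^\infty(\Omega)$;

(II) $f\in L^2(Q)$, and $e$ lies in $\mathcal M(q,M)=\{e:\|e\|_{L^\infty(0,T;L^q(\Omega))}\le M\}$, with $N<q\le\infty$.

A solution is periodic if $y(0)=y(T)$. Lei [14] observed that the perturbation $e$ can destroy a periodic solution, and proved that finitely many controls restore it when $e$ is small. In the example of [14, Section 3], the loss comes from one solvability condition on $f$. Our question is how many such conditions a single perturbation of size $M$ can impose.

**Definition 1.1.** *Let $\Phi_e:y(0)\mapsto y(T)$ be the period map of (1.1) with $f=0$, a compact operator on $L^2(\Omega)$. Its nonzero eigenvalues $\rho_1,\rho_2,\dots$ are the multipliers. They are listed by decreasing modulus with algebraic multiplicity, and completed by zeros if necessary. We put*
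$$
d(e)=\dim\ker(I-\Phi_e),\qquad d_q(M,T)=\max_{e\in\mathcal M(q,M)}d(e).
$$

By the Fredholm alternative, the forces $f$ admitting a periodic solution form a subspace of codimension $d(e)$. Hence $d(e)$ is the least dimension of a control space $\mathbf U\subset L^2(Q)$ that restores periodicity for all $f$, when $\mathbf U$ may depend on $e$.

Let $\lambda_1(V)\le\lambda_2(V)\le\cdots$ be the Dirichlet eigenvalues of $L_0+V(x)$, and let $\lambda_j=\lambda_j(0)$. Weyl's law gives
$$
j\sim\nu\lambda_j^{N/2},\qquad \frac{\lambda_1+\dots+\lambda_j}{j}\sim\frac{N}{N+2}\lambda_j,\qquad \nu=\frac{|B_1|}{(2\pi)^N}\int_\Omega(\det a)^{-1/2}dx, \tag{1.2}
$$
where $B_1$ is the unit ball. Let $n_q(M)$ be the largest $n\ge 0$ such that
$$
\inf_{\|V\|_{L^q}\le M}\big(\lambda_1(V)+\dots+\lambda_n(V)\big)\le0 .
$$
In particular, $n_\infty(M)$ is the largest $n$ with $\lambda_1+\dots+\lambda_n\le nM$.

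**Theorem 1.1.** (a) *Let $M$ be sufficiently large, depending on $L_0,\Omega$. Then*
$$
n_\infty(M)-\lfloor N/2\rfloor-2\ \le\ d_\infty(M,T)\ \le\ n_\infty(M)-1 .
$$
*The upper bound holds for every $T>0$, and the lower bound for every $T\ge T_0(L_0,\Omega,M)$. Consequently,*
$$
\sup_{T>0}d_\infty(M,T)\sim\Big(1+\frac2N\Big)^{N/2}\nu M^{N/2}\qquad(M\to\infty). \tag{1.3}
$$

(b) *Let $N<q<\infty$ and $\varepsilon>0$. Then $d_q(M,T)\le n_q(M)$ for all $M,T$. If $M$ is large, and $T$ is large depending on $M$, then $d_q((1+\varepsilon)M,T)\ge n_q(M)-1$.*

Only about $\nu M^{N/2}$ eigenvalues of $L_0+e(\cdot,t)$ can be nonpositive at any instant when $|e|\le M$. By (1.3), there can be more periodic solutions than this, and in the plane asymptotically twice as many. The lower bound comes from the following inverse spectral result.

**Theorem 1.2.** *There is $M_0(L_0,\Omega)$ with the following property. Let $M\ge M_0$ and $m\ge1$ satisfy $\lambda_2+\dots+\lambda_{m+1}<mM$. Let $p$ be a real monic polynomial of degree $m$ with $p(0)\ne0$. Then, for every sufficiently large $T$, some $e\in\mathcal M(\infty,M)$, piecewise constant in $t$, has multipliers satisfying*
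$$
\prod_{j=2}^{m+1}(z-\rho_j)=p(z),\qquad |\rho_1|>\max\{1,|\rho_2|\},\qquad |\rho_{m+2}|<\min\{1,|\rho_{m+1}|\}. \tag{1.4}
$$

For the Laplacian we also obtain a bound at a prescribed period, without the sharp constant.

**Theorem 1.3.** *Let $L_0=-\Delta$. There is $c=c(\Omega)>0$ such that*
$$
d_\infty(M,T)\ge\big\lfloor c\min\{M^{N/2},MT\}\big\rfloor\qquad\text{for all }M,T>0 .
$$
*In particular, if $N=2$, then $d_\infty(M,T)$ has exact order $M$ as $M\to\infty$, for every fixed $T$.*

The upper bounds in Theorem 1.1 come from the classical trace estimate of attractor theory [20]. For $L_0=-\Delta$, that estimate and the Li–Yau inequality [15] bound $d_\infty(M,T)$ by the right side of (1.3) for all $M$. The new part is the lower bound, which shows that this constant is optimal on every such domain. Optimality of a Lyapunov dimension bound in order of magnitude was shown for damped hyperbolic equations in [21].

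The restriction $N\ge2$ is necessary: for $L_0=-\partial_x^2+a_0$ on an interval and bounded $e$, the zero number theory [1] gives $d(e)\le1$. Time dependence also matters. The second eigenvalue of a Schrödinger operator in a plane domain has multiplicity at most three [3], whereas our examples have $\rho_2=\dots=\rho_{m+1}$. On a closed surface, the vanishing order estimate of [16] limits stationary multiplicities to $O(\sqrt{M\log M})$.

Large stationary multiplicities in dimension at least three go back to Colin de Verdière [4]. For nonreal multipliers and realization results for scalar parabolic equations, see [7, 8]. Period maps that permute eigenfunctions were built with nonlocal perturbations in [9]. Finite dimensional stabilization of periodic equations is studied in [2, 22]. I know of no earlier lower bound of Weyl order for $d(e)$.

The proof gives no explicit $T_0$. Whether (1.3) holds at a fixed period is left open.

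Section 2 contains two perturbation lemmas. Section 3 closes any given spectral gap above the first by a potential of controlled size. Theorems 1.1 and 1.2 are proved in Section 4, and Theorem 1.3 in Section 5.

## 2 Simple and double eigenvalues

Fix $n\ge2$. We call $V\in L^\infty(\Omega)$ *simple* if $\lambda_1(V)<\dots<\lambda_{n+1}(V)$.

We recall a fact from perturbation theory [13]. Let $\lambda$ be an eigenvalue of $L_0+V$ with eigenspace $F$. For small $W\in L^\infty$, the nearby eigenvalues of $L_0+V+W$ are those of $\lambda+A(W)$. Here $A(W)$ is a symmetric operator on $F$, smooth in $W$, with
$$
A(W)=W_F+O(\|W\|^2),\qquad \langle W_Fu,v\rangle=\int_\Omega Wuv .
$$
The eigenfunctions are within $O(\|W\|)$ of eigenvectors of $A(W)$.

Eigenfunctions are $C^1$ in $\Omega$ and, by unique continuation, vanish on no open set. A nonzero real quadratic form in two variables is either definite or a product of two linear forms. Therefore, for independent $u_1,u_2\in F$,
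$$
u_1^2,\ u_1u_2,\ u_2^2\quad\text{are linearly independent.} \tag{2.1}
$$

The first lemma is of a known type (compare [19]).

**Lemma 2.1.** *In an open convex set $\mathcal B\subset L^\infty(\Omega)$, the simple potentials are dense and path connected.*

*Proof.* Work in a separable closed subspace $Y$ containing $C(\overline\Omega)$ and the one or two given potentials. Fix $l$ and $r\ge2$, and consider the potentials for which $\lambda_l=\dots=\lambda_{l+r-1}$ has multiplicity exactly $r$. Near each of its points, this set lies in $\{A_{12}=A_{11}-A_{22}=0\}$, which is a submanifold of codimension two by (2.1). So the nonsimple potentials are covered by countably many such submanifolds $Z$. Baire's theorem gives density.

For simple $V$, the map $(t,W)\mapsto V+t(W-V)$ from $(0,\infty)\times Z$ to $Y$ is Fredholm of index $-1$. Its image is meagre by the Sard–Smale theorem. Thus any two simple potentials in $\mathcal B\cap Y$ are joined to a generic point of $\mathcal B\cap Y$ by segments of simple potentials. ∎

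**Lemma 2.2.** *Let $2\le j\le n$ and $\lambda_j(V)=\lambda_{j+1}(V)$. Arbitrarily close to $V$ there is $V_*$ for which $\lambda_j=\lambda_{j+1}$ is the only equality among $\lambda_1(V_*),\dots,\lambda_{n+2}(V_*)$.*

*Proof.* We first reduce the multiplicity $r$ of $\lambda=\lambda_j(V)$ to two. Choose $r-2$ points $x_l$ whose evaluation functionals on $F$ are independent, and let $F_2$ be their common kernel. Put $\mathfrak b(u)=\sum\pm u(x_l)^2$, with one minus sign for each $k<j$ such that $\lambda_k(V)=\lambda$. This form is a limit of forms $W_F$. These make up a finite dimensional space, so $\mathfrak b=W^0_F$ for some $W^0$.

By (2.1), there is a three dimensional space $\mathcal W$ of potentials mapped isomorphically onto the symmetric operators on $F_2$. The operator $\epsilon^{-1}A(\epsilon(W^0+W))$ is smooth in $(\epsilon,W)\in\mathbf R\times\mathcal W$ near the origin. Its Schur complement on $F_2$ equals $W_{F_2}+O(\|W\|^2)$ at $\epsilon=0$. By the implicit function theorem, this complement vanishes at some $W=W(\epsilon)\to0$. For small $\epsilon>0$, the operator then has the same inertia as $\mathfrak b$. So $\lambda$ has become a double eigenvalue with indices $j,j+1$.

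Let $u_1,u_2$ now be an orthonormal basis of its eigenspace, and put $u=u_1+\mathrm iu_2$. The nearby potentials with $\lambda_j=\lambda_{j+1}$ form a submanifold with tangent space $\{W:\int Wu^2=0\}$. Suppose that another eigenvalue $\mu$ is multiple, with orthonormal eigenfunctions $v_1,v_2$, and put $v=v_1+\mathrm iv_2$. We claim that some tangent direction splits $\mu$ to first order.

If none does, then $v^2=\alpha u^2+\beta\bar u^2$ for constants $\alpha,\beta$. By (2.1), applied to $v_1,v_2$, we have $|\alpha|\ne|\beta|$. On a ball where $u=|u|\mathrm e^{\mathrm i\vartheta}\ne0$, computing $\operatorname{Im}(\overline{v^2}\,\nabla v^2)$ gives
$$
a\operatorname{Im}(\bar v\nabla v)=\gamma(\vartheta)\,a\operatorname{Im}(\bar u\nabla u),\qquad \gamma(\vartheta)=\frac{|\alpha|^2-|\beta|^2}{|\alpha+\beta\mathrm e^{-4\mathrm i\vartheta}|}.
$$
The fields $a\operatorname{Im}(\bar v\nabla v)$ and $a\operatorname{Im}(\bar u\nabla u)=|u|^2a\nabla\vartheta$ are divergence free. Hence $\gamma'(\vartheta)\,a\nabla\vartheta\cdot\nabla\vartheta=0$. By unique continuation $\vartheta$ is not constant, so $\gamma'$ vanishes on an interval. This forces $\alpha\beta=0$. Then $v$ is a nonzero multiple of $u$ or $\bar u$ on the ball, which contradicts $\mu\ne\lambda$.

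Thus a small move within the submanifold splits $\mu$ into eigenvalues of lower multiplicity. Finitely many such moves give $V_*$. ∎

## 3 Exchange of two wells

**Proposition 3.1.** (a) *For every $j\ge2$ there is $V\in L^\infty(\Omega)$ with $\lambda_j(V)=\lambda_{j+1}(V)$.*

(b) *There is $\theta=\theta(N)<1$ such that, for any $\delta>0$ and all sufficiently large $j$, one can choose this $V$ with $0\le V\le\theta\lambda_j$ and $|\{V\ne0\}|<\delta$.*

We use the sign change principle of Longuet-Higgins [17]. If $\lambda_j<\lambda_{j+1}$ throughout a convex set of potentials, the first $j$ eigenfunctions span a vector bundle over that set. This bundle is orientable along every loop. It therefore suffices to find a loop along which the gap is open and the bundle is not orientable.

For a continuous loop of nondegenerate quadratic forms of finite index, $\mathcal N(\cdot)$ denotes a bundle of maximal negative subspaces. It is unique up to isomorphism, as one sees by projecting onto the negative spectral subspaces.

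*Proof.* **Step 1: one well.** There are a ball $B=B_R$, a concentric sphere $S\subset B$, functions $U,\phi\in C_c^\infty(B)$ with $0\le U\le1$, and $\eta>0$ such that
$$
(1+\eta)\int|\nabla\phi|^2<\int U\phi^2,\qquad \int Uu^2\le(1-2\eta)\int_B|\nabla u|^2\quad\text{if }u\in H^1(B),\ \int_Su=0. \tag{3.1}
$$
To see this, start with the unit sphere $S$. The infimum of $\int|\nabla\phi|^2/\int_S\phi^2$ over $C_c^\infty(\mathbf R^N)$ is $N-2$. If $\int_Su=0$, expansion in spherical harmonics gives
$$
\int_{B_R}|\nabla u|^2\ge\Big(1+\frac{(N-1)(1-R^{-N})}{1+(N-1)R^{-N}}\Big)\int_Su^2,
$$
with degree one being extremal. This constant tends to $N$ as $R\to\infty$. So for large $R$, (3.1) holds with $U$ replaced by $N-1$ times surface measure. Mollifying this measure changes its quadratic form on $H^1(B)$ by an arbitrarily small amount in norm. A dilation $U\mapsto t^2U(t\,\cdot)$ then gives $U\le1$.

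**Step 2: many wells.** After a linear change of variables, $a=I$ at some point of $\Omega$. Choose a small cube $D\Subset\Omega$ on which $(1-\eta)I\le a\le(1+\eta)I$. For small $h$, put $U_z(x)=U((x-z)/h)$ and $\phi_z(x)=\phi((x-z)/h)$. Take wells whose balls $z+hB\subset D$ are disjoint, and let $\mathfrak q$ be the form of $h^2L_0+1-\sum U_z$. By (3.1), for some $\kappa=\kappa(N)>0$,
$$
\mathfrak q(u)\le(1-\kappa)\|u\|^2\quad\text{on }\operatorname{span}\{\phi_z\}, \tag{3.2}
$$
$$
\mathfrak q(u)\ge\eta h^2\int_D|\nabla u|^2+(1-O(h^2))\|u\|^2\quad\text{if }\int_{z+hS}u=0\text{ for all }z. \tag{3.3}
$$
These hold on $H_0^1(\Omega)$, and also on $H^1(D)$ with all integrals taken over $D$.

Place two of the wells at $z_0\pm Rh(\cos\alpha,\sin\alpha,0,\dots,0)$, $0\le\alpha\le\pi$, and keep the others fixed. This is a loop of potentials along which two of the $\phi_z$ are interchanged. The bundle $\operatorname{span}\{\phi_z\}$ is therefore not orientable. With $j$ wells in all, (3.2) and (3.3) identify it with the spectral bundle below the energy $1-\kappa/2$. This proves (a).

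**Step 3: a gap above the top of the potential.** Divide $D$ into $(4k)^N$ cubes of side $8Rh$, which determines $h$ from the integer $k$. In each cell choose two disjoint balls of radius $2Rh$, in the same positions for all cells. Put a permanent well at the centre of each first ball, and set
$$
P=h^2L_0+\chi_D-\sum U_z\quad\text{on }\Omega .
$$
Let $P_D$ be the same operator on $D$ with Dirichlet conditions.

The concentric cube $D'$ of half the side consists of $(2k)^N$ cells. For $2\le r\le(2k)^N$, let $G=G_\alpha$ be a sum of $r$ further wells in the second balls of these cells. Two of them share a ball and are exchanged as in Step 2.

Apply Poincaré's inequality on each cell in (3.3). After decreasing $\kappa(N)$, its right side is at least $(1+3\kappa)\|u\|^2$ on $H^1(D)$. Hence neither $P_D$ nor $P_D-G$ has spectrum in $(1-\kappa,1+3\kappa)$. For $E\in[1+\kappa,1+2\kappa]$, the constant bundle $\mathcal N(P_D-E)$ has rank $(4k)^N$. The bundle $\mathcal N(P_D-G-E)$ has rank $(4k)^N+r$ and is not orientable.

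**Step 4: choice of $k$, $E$ and $r$.** Let $\nu'$ be the Weyl constant of $\Omega\setminus\overline D$. By Dirichlet–Neumann bracketing along $\partial D$, the number of eigenvalues of $P$ below $E$ is
$$
j_0(E)=(4k)^N+(\nu'E^{N/2}+o(1))h^{-N}=(g(E)+o(1))k^N,
$$
where $g$ is continuous and increasing. Fix $E_1\in(1+\kappa,1+2\kappa)$ with $g(E_1)<g(1+\kappa)+1$. Given a large $j$, take the largest $k$ with $(g(1+\kappa)+2)k^N\le j$.

Since $j_0(E_1)=O(k^N)$, some $E\in[1+\kappa,E_1]$ lies at distance at least $ck^{-N}$ from the spectrum of $P$. Put $r=j-j_0(E)$. Then $(1-o(1))k^N\le r\le(2+o(1))k^N$, so $r$ is admissible in Step 3.

Also $j\ge\nu'(1+\kappa)^{N/2}h^{-N}$. If $D$ was chosen small enough, (1.2) gives
$$
h^{-2}\le\theta\lambda_j,\qquad\theta=(1+\kappa/2)^{-1}. \tag{3.4}
$$

**Step 5: passage from $D$ to $\Omega$.** Introduce the Birman–Schwinger operator $K=G^{1/2}(P-E)^{-1}G^{1/2}$, and define $K_D$ likewise from $P_D$. Both act on $L^2(D')$. Complete the square in either variable in the form
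$$
\langle(P-E)u,u\rangle+2\langle G^{1/2}u,v\rangle+\|v\|^2 .
$$
This shows that $P-G-E$ is invertible exactly when $I-K$ is, and that in this case
$$
\mathcal N(P-G-E)\cong\mathcal N(P-E)\oplus\mathcal N(I-K). \tag{3.5}
$$
The same holds on $D$. By Step 3, $\mathcal N(I-K_D)$ has rank $r$ and is not orientable. Moreover,
$$
(I-K_D)^{-1}=I+G^{1/2}(P_D-G-E)^{-1}G^{1/2}
$$
has norm at most $1+1/\kappa$.

We compare $K$ with $K_D$ by the Combes–Thomas argument [5]. Take $\chi\in C_c^\infty(D)$ equal to one near $\overline{D'}$. Conjugation by $\exp(\sigma\operatorname{dist}(x,D')/h)$ changes the form of $P_D-E$ by $O(\sigma)$ relative to $\|u\|^2+h^2\|\nabla u\|^2$. For small fixed $\sigma$, the conjugated operator is thus uniformly invertible. So if $v\in L^2(D')$ and $u=(P_D-E)^{-1}v$, then $\|[h^2L_0,\chi]u\|\le C\mathrm e^{-c/h}\|v\|$. Since
$$
(P-E)^{-1}v=\chi u-(P-E)^{-1}[h^2L_0,\chi]u,
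$$
we get $\|K-K_D\|\le Ck^N\mathrm e^{-c/h}\to0$, uniformly in $\alpha$.

For large $j$, then, $I-K$ is invertible and $\mathcal N(I-K)\cong\mathcal N(I-K_D)$. By (3.5), $\mathcal N(P-G-E)$ is a nonorientable bundle of rank $j$. So the $j$th gap closes somewhere in the convex set $\{0\le V\le h^{-2}\chi_D\}$. Together with (3.4), this proves (b). ∎

## 4 Long periods

We use the exterior powers $\wedge^k$ of $L^2(\Omega)$. For $k$ solutions of (1.1) with $f=0$, Liouville's formula [20] and the min-max principle give
$$
\tfrac12\tfrac{d}{dt}\|y_1\wedge\dots\wedge y_k\|^2\le-\sum_{l\le k}\lambda_l(e(t))\,\|y_1\wedge\dots\wedge y_k\|^2 .
$$
Consequently,
$$
|\rho_1\cdots\rho_k|\le\|\wedge^k\Phi_e\|\le\exp\Big(-\int_0^T\sum_{l\le k}\lambda_l(e(t))\,dt\Big). \tag{4.1}
$$

In the next proposition, each double eigenvalue supplies one parameter, and that parameter controls one coefficient of the characteristic polynomial.

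**Proposition 4.1.** *Let $\mathcal B\subset L^\infty(\Omega)$ be open and convex, and let $n=m+1\ge2$. Assume that*

(i) *$\lambda_2(V_0)+\dots+\lambda_n(V_0)=0$ for some $V_0\in\mathcal B$;*

(ii) *for each $2\le j\le n$, some $V\in\mathcal B$ has $\lambda_j(V)=\lambda_{j+1}(V)$.*

*Let $p$ be as in Theorem 1.2. For all large $T$, (1.4) holds for some piecewise constant $e:(0,T)\to\mathcal B$.*

*Proof.* By Lemma 2.1, and after adding a small constant, we may assume that $V_0$ is simple.

**Step 1: a chain of potentials.** For simple $V$ and $k\le n$, let $\xi_k(V)$ be the wedge product of the first $k$ normalized eigenfunctions. It is defined up to sign. For a closed chain $V_0,V_1,\dots,V_r=V_0$ of simple potentials, consider the Bargmann invariants
$$
B_k=\prod_{l=1}^r\langle\xi_k(V_{l-1}),\xi_k(V_l)\rangle .
$$
They do not depend on the signs.

Fix $j\in\{2,\dots,n\}$. Take $V_*\in\mathcal B$ from Lemma 2.2, with orthonormal basis $u_1,u_2$ of the double eigenspace $F$. By (2.1), we can choose $W^\alpha$, a trigonometric polynomial in $\alpha$, such that $-W^\alpha_F$ is the orthogonal projection onto $u_1\cos\alpha+u_2\sin\alpha$. For small $\epsilon>0$, the potentials $V^\alpha=V_*+\epsilon W^\alpha$ are simple. Consider the chain
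$$
V^0,\ V^{\alpha/2},\ V^\alpha,\ V^0,\qquad \alpha=\frac\pi2-\frac\pi4s_j,\quad s_j\in[-1,1].
$$
As $\epsilon\to0$, its invariant $B_j$ tends to $\cos^2(\alpha/2)\cos\alpha$, and the other $B_k$ tend to $1$, uniformly in $s_j$. Fix a small $\epsilon$.

By Lemma 2.1, $V_0$ can be joined to $V^0$ by a chain of simple potentials in $\mathcal B$, so fine that none of the inner products vanishes. Going out and back along this chain multiplies each $B_k$ by a positive number.

Concatenate the resulting closed chains for $j=2,\dots,n$. We obtain a chain based at $V_0$, continuous in $s=(s_2,\dots,s_n)$, with
$$
B_1(s)>0\ \text{ for all }s,\qquad \pm B_k(s)>0\ \text{ when }s_k=\pm1\quad(2\le k\le n). \tag{4.2}
$$
Write $p(z)=\sum_{k=1}^n(-1)^{k-1}p_kz^{n-k}$, and fix $s_n=\operatorname{sign}p_n$. From now on, $B_1$ and $B_n$ are bounded away from zero.

**Step 2: the multipliers.** Let $e$ equal $V_0$ for a time $(1-\eta)T$, and then $V_1,\dots,V_r$ for a time $\eta T/r$ each. The small number $\eta$ is fixed in Step 3. Let $\mu_l$ be the time average of $\lambda_l(e(t))$, and put $\sigma_k=\mu_1+\dots+\mu_k$. By compactness, $\mu_{l+1}-\mu_l\ge g>0$ for $l\le n$. All limits below are taken as $T\to\infty$ and are uniform in $s$.

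Let $k\le n$. Each factor $\wedge^k\mathrm e^{-t(L_0+V_l)}$ of $\wedge^k\Phi_e$, divided by its norm, converges in trace norm to the projection onto $\xi_k(V_l)$. Therefore $\mathrm e^{T\sigma_k}\wedge^k\Phi_e$ converges in trace norm to $B_k$ times the projection onto $\xi_k(V_0)$. It follows that
$$
\operatorname{tr}\wedge^k\Phi_e=\mathrm e^{-T\sigma_k}(B_k+o(1))\quad(k\le n),\qquad \rho_1\cdots\rho_k=\mathrm e^{-T\sigma_k}(B_k+o(1))\quad(k=1,n). \tag{4.3}
$$
The trace norm of $\wedge^{n+1}\Phi_e$ is at most $C\mathrm e^{-T\sigma_{n+1}}$, and it dominates $|\rho_1\cdots\rho_n|\sum_{l>n}|\rho_l|$. Combining this with (4.1) and (4.3), we find
$$
|\rho_2|\le C\mathrm e^{-T\mu_2}=o(|\rho_1|),\qquad |\rho_n|\ge c\,\mathrm e^{-T\mu_n},\qquad \sum_{l>n}|\rho_l|\le C\mathrm e^{-T\mu_{n+1}}=o(|\rho_n|). \tag{4.4}
$$

Let $c_k$ be the elementary symmetric function of degree $k-1$ in $\rho_2,\dots,\rho_n$. By (4.4), these multipliers are separated in modulus from the others, so $c_k$ is real and continuous in $s$.

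By Lidskii's theorem, $\operatorname{tr}\wedge^k\Phi_e$ is the sum of all products of $k$ multipliers with distinct indices. By (4.4), the products that omit the index $1$ or contain an index above $n$ contribute $o(|\rho_1\cdots\rho_k|)$. This is $o(\mathrm e^{-T\sigma_k})$ by (4.1). The remaining products add up to $\rho_1c_k$. Hence
$$
c_k=\mathrm e^{-T(\mu_2+\dots+\mu_k)}\big(B_k/B_1+o(1)\big),\qquad 2\le k\le n. \tag{4.5}
$$

**Step 3: matching the coefficients.** Adding a constant $\beta$ to $e$ multiplies $c_k$ by $\mathrm e^{-(k-1)\beta T}$. Since $c_n$ has the sign of $p_n$, a unique continuous choice $\beta=\beta(s)$ turns $c_n$ into $p_n$. By (4.5),
$$
\sum_{l=2}^n(\mu_l+\beta)=O(1/T). \tag{4.6}
$$
By (i), $\beta=O(\eta)+O(1/T)$. We fix $\eta$ so small that $e(t)+\beta\in\mathcal B$ for large $T$.

The gaps between the $\mu_l$, together with (4.6), give $\sum_{l=2}^k(\mu_l+\beta)\le-g/2+O(1/T)$ for $2\le k<n$. By (4.5), the remaining equations $\mathrm e^{-(k-1)\beta T}c_k=p_k$ therefore take the form
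$$
B_k(s)/B_1(s)+o(1)=0,\qquad 2\le k<n,
$$
with continuous left sides. By (4.2), the Poincaré–Miranda theorem gives a solution $(s_2,\dots,s_{n-1})$.

Finally, (4.6) gives $\mu_1+\beta\le-g/2$ and $\mu_{n+1}+\beta\ge g/2$ for large $T$. With (4.3) and (4.4), this yields the inequalities in (1.4). ∎

**Proof of Theorem 1.2.** Take $\mathcal B=\{\|V\|_\infty<M\}$. If $M>|\lambda_1|$, the constant $V_0=-(\lambda_2+\dots+\lambda_{m+1})/m$ satisfies (i).

Since $\theta<1\le2N/(N+2)$, we can use (1.2) to choose $j_1$ such that Proposition 3.1(b) applies for $j\ge j_1$ and
$$
\theta\lambda_j<\frac{2(\lambda_2+\dots+\lambda_j)}{j-1}\qquad(j\ge j_1).
$$
For $j_1\le j\le m+1$, the right side is below $2M$. The potential of Proposition 3.1(b), minus $\theta\lambda_j/2$, then lies in $\mathcal B$. The finitely many $j<j_1$ are covered by Proposition 3.1(a) once $M_0$ is large. So (ii) holds, and Proposition 4.1 applies. ∎

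**Proof of Theorem 1.1.** If $k$ multipliers have modulus at least one, (4.1) gives $k\le n_q(M)$. In particular, $d(e)\le n_q(M)$.

For bounded $e$, the map $\Phi_e$ is compact and positivity improving. By the Krein–Rutman theorem, its spectral radius is a simple eigenvalue. So $d(e)\ge2$ implies $\rho_1>1$ and $d(e)+1\le n_\infty(M)$. This proves the upper bounds.

For the lower bounds, take $p(z)=z^m+1$ and the period $T/(2m)$ in (1.4), and repeat the perturbation $2m$ times. The roots of $p$ are distinct $2m$th roots of unity, so the resulting $e$ has $d(e)=m$. It remains to check the hypotheses that yield (1.4).

(a) Let $n=n_\infty(M)$ and $r=\lfloor N/2\rfloor+1$. By (1.2), $\lambda_n\sim(1+2/N)M$. Hence, for large $M$,
$$
\sum_{j=2}^{n-r}(\lambda_j-M)\le M-\lambda_1-r(\lambda_{n-r+1}-M)=\Big(1-\frac{2r}N+o(1)\Big)M<0 .
$$
Theorem 1.2 applies with $m=n-r-1$. Formula (1.3) follows from $n\sim\nu\lambda_n^{N/2}$.

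(b) Let $n=n_q(M)$ and $\mathcal B=\{V\in L^\infty:\|V\|_q<(1+\varepsilon)M\}$. Note that $q>N\ge1+N/2$. For $\|V\|_q\le M$ and $M\ge1$, the Lieb–Thirring and Gagliardo–Nirenberg inequalities give
$$
\sum_{j\le n}\lambda_j(V)\ge cn^{1+2/N}-Cn-CM^{1+N/2},\qquad -\lambda_1(V)\le CM^{2q/(2q-N)}=o(M^{1+N/2}).
$$
The first bound gives $n\le CM^{N/2}$, so $\lambda_n\le CM$. Thus (ii) follows for large $M$ from Proposition 3.1 with a small fixed $\delta$.

Constant potentials show that $n\ge cM^{N/2}$. Choose a bounded $V$ with $\|V\|_q\le M$ and $\sum_{j\le n}\lambda_j(V)<1$. Then $\sum_{j=2}^n\lambda_j(V)\le o(nM)$. Subtracting a constant of size $o(M)$ from $V$ makes this sum negative and keeps the potential in $\mathcal B$. The same sum is positive at the zero potential. So (i) follows by continuity, and Proposition 4.1 applies. ∎

**Remark 4.1.** In these examples, every periodic solution $\psi$ of the adjoint equation satisfies $\psi(t+T/2)=-\psi(t)$. Take a nonzero such $\psi$ as the force $f$. It has time mean zero, so the unperturbed equation has a periodic solution. But $\int_Q(f+u(x))\psi\ne0$ for every $u\in L^2(\Omega)$. For these $M$ and $T$, therefore, the time-independent controls of [14, Theorem 1.1] cannot restore periodicity.

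## 5 Fixed period

In this section $L_0=-\Delta$, and function spaces are complexified. We place many small cells in $\Omega$, each carrying one adjustable nonreal multiplier. We then tune these multipliers so that they are distinct and have a common positive power.

**Lemma 5.1.** *There are $\tau,H>0$, closed concentric discs $\mathcal D\Subset\mathcal D'\subset\mathbf C\setminus\mathbf R$, and real potentials $w_\zeta\in L^\infty(\mathbf R^N\times(0,\tau))$, continuous in $\zeta\in\mathcal D$ and equal to $H$ for $|x|>1$, with the following property. The period map $\Psi_\zeta$ of $\partial_t-\Delta+w_\zeta$ on $L^2(\mathbf R^N)$ has $\zeta$ as an algebraically simple eigenvalue, and has no other spectrum in $\mathcal D'$.*

*Proof.* Apply Proposition 4.1 on the unit ball, with $\mathcal B=L^\infty$, $m=2$ and $p(z)=(z-\zeta)(z-\bar\zeta)$. Its proof is uniform for $|\zeta-\mathrm i|\le1/2$. It gives one period $\tau$ and one family of potentials, analytic in two real parameters $(s_2,\beta)$, in which each such $\zeta$ occurs as a simple multiplier. By Sard's theorem, some nonreal branch $(s_2,\beta)\mapsto\zeta$ is a local diffeomorphism.

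Extend these potentials by $H$ outside the ball. As $H\to\infty$, Rellich's theorem gives norm resolvent convergence of the elliptic operators to the Dirichlet operators, with resolvents extended by zero. So the period maps converge in norm. They are locally bounded for complex parameters, uniformly in $H$, so their derivatives converge as well by Vitali's theorem. For large $H$ the branch persists and is still a local diffeomorphism. Use $\zeta$ as the parameter and take the discs small. ∎

The next lemma is a finite form of the inverse spectral theorem of Craig [6] and Pöschel [18], and the proof follows their iteration. For a matrix indexed by a finite set $\Gamma\subset\mathbf Z^N$, use the algebra norms $\|B\|_s=\sum_k\mathrm e^{s|k|}\max_i|B_{i,i+k}|$.

**Lemma 5.2.** *Let $\Lambda=\operatorname{diag}(\omega_i)$, where $|\omega_i-\omega_l|\ge c_0|i-l|^{-N}$ for $i\ne l$. There are $\epsilon_0,C>0$, depending only on $c_0,N$, with the following property. If $\|B\|_{1/2}\le\epsilon_0$, there is a diagonal matrix $X(B)$, continuous in $B$, such that $\|X(B)\|\le C\|B\|_{1/2}$ and $\Lambda+X(B)+B$ is similar to $\Lambda$.*

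*Proof.* Suppose that $G^{-1}(\Lambda+X+B)G=\Lambda+R$ and $\|G^{\pm1}-I\|_s\le1/10$. Initially $G=I$, $X=0$, $R=B$ and $s=1/2$.

On diagonal matrices, the map $Y\mapsto\operatorname{diag}(G^{-1}YG)$ is within $1/4$ of the identity. So a unique diagonal $Y$ makes the diagonal of $R'=R+G^{-1}YG$ vanish, and $\|Y\|,\|R'\|_s\le3\|R\|_s$. Put $F_{il}=-R'_{il}/(\omega_i-\omega_l)$ and $F_{ii}=0$. Then $\|F\|_{s-\sigma}\le C\sigma^{-N}\|R\|_s$, and
$$
(I+F)^{-1}(\Lambda+R')(I+F)=\Lambda+(I+F)^{-1}R'F .
$$
Replace $X$, $G$, $s$ by $X+Y$, $G(I+F)$, $s-\sigma$, taking $\sigma=2^{-k-3}$ at step $k\ge0$. The norms $\delta_k$ of the remainders satisfy $\delta_{k+1}\le C2^{Nk}\delta_k^2$. For small $\epsilon_0$ this gives $\sum2^{Nk}\delta_k\le C\delta_0$. So the condition on $G$ is preserved, and the iteration converges uniformly in $B$. ∎

**Proof of Theorem 1.3.** Let $\Gamma=\{1,\dots,r\}^N$. Let $\mathcal O$ be a bounded domain containing the balls $B(Li,L)$, $i\in\Gamma$, where $L$ is large. Given $\zeta=(\zeta_i)\in\mathcal D^\Gamma$, let $w$ equal $w_{\zeta_i}(x-Li,t)$ on $B(Li,1)$ and $H$ elsewhere. Let $\Phi$ be its Dirichlet period map on $\mathcal O\times(0,\tau)$.

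**Step 1: reduction to a matrix.** Choose smooth $\chi_i$ supported in $B(Li,L/3)$ and equal to one on $B(Li,L/4)$. Choose also $\chi_\infty$ with $\chi_\infty^2+\sum\chi_i^2=1$, so that all first and second derivatives of these functions are $O(1/L)$. The map $Ju=(\chi_\infty u,(\chi_iu)_i)$ is an isometry into $L^2(\mathcal O)\oplus\bigoplus_iL^2(\mathbf R^N)$. On this space put
$$
\Psi=\mathrm e^{-\tau(H-\Delta_{\mathcal O})}\oplus\bigoplus_i\Psi_i,
$$
where $\Psi_i$ is $\Psi_{\zeta_i}$ translated to $Li$.

In this step, operators are measured in the submultiplicative norm $\sup_g\|\mathrm e^g(\cdot)\mathrm e^{-g}\|$. Here $g$ runs over the bounded real functions with $|\nabla g|\le1/L$, and acts on $\mathbf C^\Gamma$ through the values $g(Li)$. All estimates are uniform in $r$, $\mathcal O$ and $\zeta$.

By the energy estimate, conjugation by $\mathrm e^g$ changes $\Psi$ by $O(1/L)$ in operator norm. The first summand of $\Psi$ is self-adjoint. Hence Lemma 5.1 gives $(z-\Psi)^{-1}=O(1)$ for $z\in\partial\mathcal D'$.

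Let $y_i$, $i\in\Gamma\cup\{\infty\}$, solve the separate equations. Then $\sum\chi_iy_i$ solves the equation with potential $w$ and source $-\sum[\Delta,\chi_i]y_i$. At most two supports overlap at any point, so the weighted energy estimate gives $\Phi J^*-J^*\Psi=O(1/L)$. Thus $(z-\Phi)J^*(z-\Psi)^{-1}J=I+O(1/L)$. Since $\Phi$ is compact, we conclude that
$$
(z-\Phi)^{-1}=J^*(z-\Psi)^{-1}J+O(1/L),\qquad z\in\partial\mathcal D'. \tag{5.1}
$$

Write the spectral projection of $\Psi_i$ at $\zeta_i$ as $u\mapsto\psi_i\int\psi_i'u$, with $\psi_i,\psi_i'$ continuous in $\zeta_i$. Define
$$
Sb=\sum b_i\chi_i\psi_i,\qquad (S'u)_i=\int\chi_i\psi_i'u,\qquad Z=\operatorname{diag}(\zeta_i).
$$
Then $S,S'=O(1)$, and $S'S=I+o(1)$ as $L\to\infty$. Let $\Pi$ be the Riesz projection of $\Phi$ for $\mathcal D'$. Contour integration of (5.1) gives
$$
\Pi=SS'+O(1/L),\qquad \Phi\Pi=SZS'+O(1/L).
$$
For large $L$, it follows that $S'$ is injective on $\operatorname{ran}\Pi$ and that $S'\Pi S=I+o(1)$. So the restriction of $\Phi$ to $\operatorname{ran}\Pi$ is similar to
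$$
S'\Phi\Pi S\,(S'\Pi S)^{-1}=Z+B(\zeta),
$$
where $B$ is continuous in $\zeta$ and is $o(1)$ in our norm. In particular $|B_{il}|\le o(1)\mathrm e^{-|i-l|}$, and so $\|B\|_{1/2}=o(1)$.

**Step 2: tuning the multipliers.** Let $\alpha=(2^{1/(N+1)},\dots,2^{N/(N+1)})$. Then $\operatorname{dist}(\alpha\cdot k,\mathbf Z)\ge c|k|^{-N}$ for $k\in\mathbf Z^N\setminus\{0\}$, because a nonzero algebraic integer has norm of modulus at least one.

Let $\zeta_0$ be the centre of $\mathcal D$, and put $\varrho=|\zeta_0|$. Fix a small $\vartheta>0$ and write $\{\cdot\}$ for the fractional part. The points $\zeta_0\exp(\mathrm i\vartheta\{\alpha\cdot i\})$ lie near $\zeta_0$, and they satisfy the separation condition of Lemma 5.2 with some constant $2c_0$.

Let $K$ be an integer with $r^N\le c_1K$, where $c_1$ is small. Move each point by at most $\pi\varrho/K$ to a point $\omega_i$ with $\omega_i^K=\varrho^K$. The $\omega_i$ satisfy the separation condition with constant $c_0$, and lie in the disc concentric with $\mathcal D$ of half its radius.

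Now fix $L$ large, depending only on $N$. By Step 1 and Lemma 5.2, the map $\zeta\mapsto(\omega_i+X(B(\zeta))_{ii})_i$ sends $\mathcal D^\Gamma$ continuously into itself. By Brouwer's theorem it has a fixed point. There $Z+B$ is similar to $\Lambda$, so every $\omega_i$ is an eigenvalue of $\Phi$. Hence
$$
\dim\ker(\Phi^K-\varrho^K)\ge r^N. \tag{5.2}
$$
Since $\Phi$ is real, the real kernel has the same dimension.

**Step 3: scaling.** Extend $w$ periodically in time. Put $h^2=T/(K\tau)$ and, after a translation, $\mathcal O=\Omega/h$. Define
$$
e(x,t)=h^{-2}\big(w(x/h,t/h^2)+\tau^{-1}\log\varrho\big).
$$
By (5.2), $d(e)\ge r^N$. Also $|e|\le C_1h^{-2}$ with $C_1=C_1(N)$.

Take $K=\lfloor MT/(C_1\tau)\rfloor$. If $K\ge1$, then $|e|\le M$ and $h^{-2}\ge M/(2C_1)$. The balls fit into $\mathcal O$ provided $r\le c_2(\Omega)\sqrt M$. Choose the largest $r$ satisfying this and $r^N\le c_1K$. This gives the asserted bound. If no positive $r$ is admissible, the bound is zero for $c$ small. ∎
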